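\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\MoM}{MoM}

\title{Minimax rates for multivariate incremental effects: The cost of searching over exposure shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental effects describe how an outcome responds when the joint distribution of $q$ continuous exposures is exponentially tilted. For one tilt $\delta$ of bounded size, Huang, Dong, Lin and Antonelli (2026) bound the minimax mean squared error from below by a multiple of $\delta^\top\Sigma\delta/n$, where $\Sigma$ is the residual covariance of the exposures. We extend this bound to matching upper and lower bounds for sets of tilts and for tilts of any size, with constants free of $q$ and $\Sigma$. For every sub-Gaussian exposure law and every set of bounded tilts spanning at most $n$ dimensions, the uniform estimation error and the regret of a selected tilt are Gaussian widths divided by $\sqrt n$. If the law is also elliptical, then for all $n$, $q\ge2$ and $\rho$, choosing among the tilts with $\delta^\top\Sigma\delta=\rho^2$ is as hard as evaluating one of them from $n/\{q\log(e+\rho)\}$ observations. For Gaussian exposures and $\rho\ge1$, the best such tilt can be learned if and only if $\sqrt{2\log(n/q)}-\rho\to\infty$. The lower bounds hold even when the exposure law is known. Estimating that law adds a product of nuisance errors to the upper bounds.
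\end{abstract}

\section{Introduction}

Many combinations of pollutants are never observed, so the effect of setting a mixture to a fixed level is often not identified. Incremental interventions avoid this problem by reweighting the exposures that do occur. Kennedy (2019) introduced them for binary treatments, and D\'iaz and Hejazi (2020) extended them to continuous treatments by exponential tilting. For a scalar exposure with bounded density, Schindl et al.\ (2024) proved a minimax lower bound of order $\sqrt{|\delta|/n}$ for a large tilt $\delta$, and gave conditions under which it is attained.

Huang et al.\ (2026) developed the multivariate framework used here. Their Theorem~1 bounds the minimax mean squared error from below by $C\delta^\top\Sigma\delta/n$. It assumes bounded exposures and a single, bounded tilt chosen in advance. The constant in its proof decays exponentially in the bound on the tilt, and at least as fast as $1/q$. Their main scientific target, however, is the best tilt among all those of a given size, and the theorem does not say what this search costs. Other recent work on many treatments concerns fixed interventions on binary vectors (Agniel et al., 2026) or sparse treatment effects (Kramer et al., 2026).

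Parts of the question have been studied in neighboring fields. Ma et al.\ (2022) characterize, at every sample size, the risk of evaluating one policy in a finite-armed bandit with a known logging policy. Chatterjee and Diaconis (2018) find the sample size that importance sampling needs for one target. Gaussian widths govern selection in linear bandits (Katz-Samuels et al., 2020; Chandak et al., 2026), where rewards are linear in the action. Lower bounds for general policy classes, such as that of Jin et al.\ (2022), take a worst case over logging policies. In our problem the exposure law is given, the outcome regression is unrestricted, and the effect is nonlinear in the tilt.

We give two extensions of the bound of Huang et al. Theorem~\ref{thm:width} finds the minimax rate over an arbitrary set of bounded tilts, and their result is its lower bound for a one-point set. Theorem~\ref{thm:all} removes the bound on the size of the tilt. Its upper bound holds for every sub-Gaussian exposure law. For each elliptical law in that class it is matched on spheres of tilts, including the logarithmic factor, for uniform estimation, for regret and, when $\rho\ge1$, for the optimal value. The upper bounds adapt the chained estimator of Bartl and Mendelson (2025), and Theorem~\ref{thm:nuis} extends them to estimated nuisance functions. Most of the new work is in the lower bounds.

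\section{Exponential Tilts and Sets of Exposure Shifts}

\subsection{Estimands and Risks}

We observe $n$ independent copies of $Z=(X,W,Y)$. Here $X$ contains covariates, the exposure $W\in\mathbb R^q$ has a conditional density given $X$, and $|Y|\le1$. For $\delta\in\mathbb R^q$ let
$$
\nu_\delta(X)=\E[e^{\delta^\top W}\mid X],\qquad
r_\delta=\frac{e^{\delta^\top W}}{\nu_\delta(X)},\qquad
m_\delta(X)=\E[r_\delta Y\mid X],\qquad
\theta(\delta)=\E[(r_\delta-1)Y].
$$
Under consistency and no unmeasured confounding, $\theta(\delta)$ is the change in mean outcome caused by multiplying the exposure density by $r_\delta$. We assume that $\Sigma=\E\{\Var(W\mid X)\}$ is finite. It is positive definite because $W$ has a density. Write
$$
\|\delta\|_\Sigma^2=\delta^\top\Sigma\delta,\qquad
\xi=\Sigma^{-1/2}(W-\E[W\mid X]),\qquad
\mathcal S_\rho=\{\delta:\|\delta\|_\Sigma=\rho\}.
$$

Fix the law of $(X,W)$, and let $\mathcal P$ contain all laws of $Z$ with this marginal and $|Y|\le1$. For a nonempty compact set $\D$ of tilts, put $\rho(\D)=\max_{\D}\|\delta\|_\Sigma$ and define
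\begin{align*}
\mathcal E_n(\D)&=\inf_{\widehat\theta}\sup_{P\in\mathcal P}\E_P\sup_{\delta\in\D}|\widehat\theta(\delta)-\theta_P(\delta)|
&&\text{(uniform estimation)},\\
\mathcal R_n(\D)&=\inf_{\widehat\delta\in\D}\sup_{P\in\mathcal P}\E_P\{\theta_P(\widehat\delta)-\min_{\D}\theta_P\}
&&\text{(regret)},\\
\mathcal V_n(\D)&=\inf_{\widehat v}\sup_{P\in\mathcal P}\E_P|\widehat v-\min_{\D}\theta_P|
&&\text{(optimal value)}.
\end{align*}
Minimizing an estimated surface shows that $\mathcal R_n\le2\mathcal E_n$ and $\mathcal V_n\le\mathcal E_n$.

\subsection{Conditions on the Exposures}

We use the following conditions, with a constant $L\ge1$.
\begin{description}
\item[(A1) Sub-Gaussian residuals] $\E[e^{v^\top\xi}\mid X]\le e^{L^2|v|^2/2}$ for all $v\in\mathbb R^q$.
\item[(A2) Elliptical residuals] Given $X$, the law of $\xi$ is invariant under orthogonal maps, and $\E[\xi_1^2\mid X]\ge L^{-2}$.
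\end{description}
If $|W|\le M_s$, as Huang et al.\ assume, Hoeffding's lemma gives (A1) with $L^2=M_s^2/\lambda_{\min}(\Sigma)$. Both conditions hold with $L=1$, for all $q$ and $\Sigma$, when the residual is independent of $X$ and is Gaussian or uniform on an ellipsoid. They also hold when $\xi$ is a Gaussian scale mixture with scales in $[1/L,L]$, which may depend on $X$. Only Theorem~\ref{thm:all}(b) and the examples use (A2).

\section{Estimation over a Set of Shifts}

Let $\widehat\nu_\delta$ and $\widehat m_\delta$ be fitted on an independent sample, with $\widehat\nu_0=1$. The one-step estimator of $\theta(\delta)$ is the sample mean of
$$
\widehat\varphi_\delta(Z)=\{e^{\delta^\top W}/\widehat\nu_\delta(X)-1\}\{Y-\widehat m_\delta(X)\}.
$$
When the exposure law is known we take $\widehat\nu_\delta=\nu_\delta$ and $\widehat m_\delta=0$.

A search over $\delta$ can find tilts that put very large weight on a few observations. Following Bartl and Mendelson (2025), we therefore add up robust estimates of increments along finer and finer grids. Let $\MoM_j(A)$ be the lower median of the averages of $A(Z)$ over $2^{j+3}$ disjoint blocks of size $\lfloor n/2^{j+3}\rfloor$. Let $J$ be the largest integer with $2^{J+3}\le n$. Choose a starting level $j_0\ge0$ and grids $\D_j\subset\D$ with at most $2^{2^j}$ points. Write $\pi_j\delta$ for a nearest point of $\D_j$ in $\|\cdot\|_\Sigma$, with $\pi_{j_0-1}\delta=0$. The estimator is
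\begin{equation}\label{eq:est}
\widehat\theta(\delta)=\sum_{j=j_0}^{J}\MoM_j\big(\widehat\varphi_{\pi_j\delta}-\widehat\varphi_{\pi_{j-1}\delta}\big),
\qquad \widehat\delta\in\arg\min_{\D}\widehat\theta,
\end{equation}
where an empty sum is zero. Appendix~\ref{app:upper} specifies the grids.

\section{Minimax Rates}

We write $\asymp$ for equality up to constant factors, whose dependence is given in each statement.

\subsection{Arbitrary Sets of Bounded Shifts}

We begin with tilts of bounded size, where no symmetry is required of the exposure law or of the set.

\begin{theorem}[Arbitrary sets]\label{thm:width}
Assume \textnormal{(A1)} and let $\Gamma\sim\mathcal N(0,\Sigma)$. If $\rho(\D)\le\rho_0$ and $\dim\operatorname{span}\D\le n$, then
$$
\mathcal E_n(\D)\asymp\frac{\E\max_{\delta\in\D}|\delta^\top\Gamma|}{\sqrt n},
\qquad
\mathcal R_n(\D)\asymp\frac{\E\max_{\delta\in\D}\delta^\top\Gamma}{\sqrt n}.
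$$
The constants depend only on $L$ and $\rho_0$. The upper bounds hold without the condition on the dimension.
\end{theorem}

For $\D=\{\delta\}$ the first rate is $\sqrt{\delta^\top\Sigma\delta/n}$. Appendix~\ref{app:width} shows that our lower bounds for $\mathcal E_n$ transfer to every model class allowed by Huang et al., so their Theorem~1 is a special case. For larger sets, the rate depends on the covariances among all the contrasts $\delta^\top W$. On $\mathcal S_\rho$, for example, it exceeds the pointwise rate by a factor of order $\sqrt q$. The proof is in Appendices~\ref{app:upper} and~\ref{app:width}.

\subsection{Shifts of Any Size}

For large tilts, neither $\delta^\top\Sigma\delta$ nor the variance of $r_\delta$ determines the risk. For $N>0$ and an integrable random variable $A$, define
$$
K_N(A)=\sup\{\E[Ah]:\ |h|\le1,\ \E h^2\le1/N\},\qquad \omega_\delta(N)=K_N(r_\delta-1).
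$$
Thus $\omega_\delta(N)$ is the largest effect produced by a bounded regression that $N$ observations cannot reliably tell from zero. The next benchmark is the continuous version of Theorem~1 of Ma et al.\ (2022), and we do not claim it as new.

\begin{proposition}\label{prop:one}
Whenever $\nu_\delta$ is finite, $\omega_\delta(n)/7\le\mathcal E_n(\{\delta\})\le2\omega_\delta(n)$.
\end{proposition}

Our second main result shows that the same function describes the search, at a smaller sample size.

\begin{theorem}[All tilt sizes]\label{thm:all}
Assume \textnormal{(A1)}. For $n\ge1$ and $\rho>0$, let
$$
N=\frac{n}{q\log(e+\rho)}.
$$
\begin{enumerate}
\item[\textnormal{(a)}] Every compact $\D$ with $\rho(\D)=\rho$ satisfies $\mathcal E_n(\D)\le C\sup_{\delta\in\D}\omega_\delta(N)$.
\item[\textnormal{(b)}] Suppose also that \textnormal{(A2)} holds and $q\ge2$. Write $\omega_\rho$ for the common value of $\omega_\delta$ on $\mathcal S_\rho$. Then
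$$
\mathcal E_n(\mathcal S_\rho)\asymp\mathcal R_n(\mathcal S_\rho)\asymp\omega_\rho(N).
$$
If $\rho\ge1$, then $\mathcal V_n(\mathcal S_\rho)\asymp\omega_\rho(N)$ as well.
\end{enumerate}
All constants depend only on $L$.
\end{theorem}

No relation among $n$, $q$ and $\rho$ is assumed, and part (b) holds for each elliptical law separately. The law enters only through the single-tilt risk $\omega_\rho$, while the loss in sample size is always $q\log(e+\rho)$. The logarithm arises because larger tilts distinguish directions more finely. For $\rho\ge1$, estimating the one number $\min\theta$ is as hard as estimating the whole surface. The proof is in Appendices~\ref{app:upper} and~\ref{app:all}.

\subsection{Estimated Nuisance Functions}

The lower bounds remain valid when the exposure law is unknown. For the upper bounds, put $b_\delta=\nu_\delta/\widehat\nu_\delta$ and assume the following for some $B\ge1$.
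\begin{description}
\item[(A3) Stable fits] On $\D\cup\{0\}$ we have $0<b_\delta\le B$ and $|\widehat m_\delta|\le1$. For each $x$, the maps $\delta\mapsto b_\delta(x)$ and $\delta\mapsto\widehat m_\delta(x)$ are Lipschitz in $\|\cdot\|_\Sigma$ with constant $B\{1+\rho(\D)\}$.
\end{description}

\begin{theorem}[Estimated nuisances]\label{thm:nuis}
Assume \textnormal{(A1)} and \textnormal{(A3)}, and let
$$
\Delta=\sup_{\delta\in\D}\|b_\delta-1\|_2\,\|\widehat m_\delta-m_\delta\|_2 .
$$
Conditionally on the fits, estimator \eqref{eq:est} with suitable grids satisfies the upper bounds of Theorems~\ref{thm:width} and~\ref{thm:all}\textnormal{(a)} after $2\Delta$ is added. The constants now also depend on $B$. The same bounds hold in root mean square.
\end{theorem}

The term $\Delta$ is the usual pointwise product of errors, with no further factor in $q$ or $\rho$. The rates above are therefore attained whenever $\Delta$ is at most of their order.

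\subsection{Explicit Rates and the Gelbrich Constraint}

The function $\omega_\rho$ can be computed in standard models. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$ and $\log_+=\max(0,\log)$.

\begin{corollary}[Two exposure models]\label{cor:ex}
Let $q\ge2$ and $\rho\ge1$, and let $\xi$ be independent of $X$.
\begin{enumerate}
\item[\textnormal{(a)}] Suppose $\xi$ is Gaussian. For $N>1$ define $z$ by $\bar\Phi(z)=1/N$. Up to absolute constants, all three risks on $\mathcal S_\rho$ equal
$$
\bar\Phi(z-\rho)+\{e^{\rho^2}\Phi(z-2\rho)/N\}^{1/2}.
$$
Along any sequence of $(n,q,\rho)$, they tend to zero if and only if $\sqrt{2\log_+(n/q)}-\rho\to\infty$.
\item[\textnormal{(b)}] Suppose $\xi$ is uniform on a ball. Up to constants depending only on $q$, all three risks on $\mathcal S_\rho$ equal
$\min\{1,\sqrt{\rho^{(q+1)/2}\log(e+\rho)/n}\}$.
\end{enumerate}
\end{corollary}

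In the Gaussian model the rate is $\sqrt{e^{\rho^2}/N}$ for $\rho\le z/2$, and it is of constant order for $\rho\ge z$. Consistent learning thus remains possible until $\rho^2$ is about $2\log N$, although the variance of the weights exceeds $N$ once $\rho^2$ is about $\log N$.

Huang et al.\ compare tilts at a fixed Gelbrich distance $c$ from the observed exposure distribution. In the Gaussian model their constraint set is $\mathcal M_c=\{\delta:|\Sigma\delta|=c\}$.

\begin{corollary}[Gelbrich constraint]\label{cor:gel}
Let $\xi$ be Gaussian and independent of $X$, and put $\rho=c/\sqrt{\lambda_{\min}(\Sigma)}$. The constants below are absolute.
\begin{enumerate}
\item[\textnormal{(a)}] If $\rho\le1$ and $q\le n$, then $\mathcal E_n(\mathcal M_c)\asymp\mathcal R_n(\mathcal M_c)\asymp c\sqrt{\operatorname{tr}(\Sigma^{-1})/n}$.
\item[\textnormal{(b)}] If $\lambda_{\min}(\Sigma)$ has multiplicity at least $\max(2,q/2)$, then $\mathcal E_n(\mathcal M_c)\asymp\omega_\rho(N)$ for all $c$ and $n$.
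\item[\textnormal{(c)}] For fixed $q$ and $\rho=\rho_n\ge1$, $\mathcal E_n(\mathcal M_c)\to0$ if and only if $\sqrt{2\log n}-\rho\to\infty$.
\end{enumerate}
\end{corollary}

The easiest single shift in (a) has error $c/\sqrt{n\lambda_{\max}(\Sigma)}$, whereas the search pays for every small eigenvalue. Part (b) covers factor models with isotropic noise and few factors. Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Discussion}

We have determined the cost of comparing exponential tilts in two settings: arbitrary sets of bounded tilts, and spheres of any radius under elliptical exposures. The results show that the accuracy available at a prespecified shift can greatly overstate the accuracy available for an optimized one.

Several questions remain open. For large tilts we do not have a matching lower bound for general sets or general exposure laws, and we have not found the rate of $\mathcal V_n$ as $\rho\to0$. We make no claim that the term $\Delta$ is optimal. Finally, our constants are not optimized and the grids can be exponentially large in $q$, so an efficient algorithm with the same guarantees would be useful.

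\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Agniel, D., Rubinstein, M., Han, L., Yu, A., Finnerty, M.~T., Horvitz-Lennon, M.~V., and Normand, S.-L.~T. (2026). Vector incremental treatment effects. arXiv:2611.00417.

Albert, J.~H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \emph{J. Amer. Statist. Assoc.}, 88.

Atkinson, K. and Han, W. (2012). \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer.

Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.

Chandak, K., Tkachuk, V., Tan, X., and Szepesv\'ari, C. (2026). Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28.

D\'iaz, I. and Hejazi, N.~S. (2020). Causal mediation analysis for stochastic interventions. \emph{J. R. Stat. Soc. B}, 82.

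Holmstedt, T. (1970). Interpolation of quasi-normed spaces. \emph{Math. Scand.}, 26.

Huang, Z., Dong, K., Lin, T., and Antonelli, J. (2026). Multivariate incremental effects for continuous treatments: Studying the health effects of environmental mixtures. arXiv:2604.23534.

Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jin, Y., Ren, Z., Yang, Z., and Wang, Z. (2022). Policy learning ``without'' overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. (2020). An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. \emph{NeurIPS}, 33.

Kennedy, E.~H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{J. Amer. Statist. Assoc.}, 114.

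Kramer, P., Kennedy, E.~H., and Opper, I.~M. (2026). Causal inference with high-dimensional treatments. arXiv:2602.21423.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M.~J. (2022). Minimax off-policy evaluation for multi-armed bandits. \emph{IEEE Trans. Inform. Theory}, 68. arXiv:2101.07781.

Perry, A., Wein, A.~S., and Bandeira, A.~S. (2020). Statistical limits of spiked tensor models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56.

Schindl, K., Shen, S., and Kennedy, E.~H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\par}

\appendix

\section{Notation and Auxiliary Results}

We work with $t=\Sigma^{1/2}\delta$ and $T=\Sigma^{1/2}\D$, and index all quantities by $t$. Thus
$$
r_t=e^{t^\top\xi-\Lambda(t)},\qquad \Lambda(t)=\log\E[e^{t^\top\xi}\mid X].
$$
Let $w(T)=\E\sup_{t\in T}t^\top g$ for a standard Gaussian vector $g$, and let $\epsilon_N=\min(1,N^{-1/2})$. Constants $C$, and those implicit in $\lesssim$, depend only on $L$, and on $\rho_0$ and $B$ where these appear.

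For a function $h(X,W)\in[-1,1]$, let $P_h\in\mathcal P$ be the law with $Y\in\{-1,1\}$ and $\E[Y\mid X,W]=h$. Its density relative to $P_0$ is $1+Yh$, so
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_h^n\|P_0^n)\le n\E h^2 .
\end{equation}
All lower bounds use only these laws and hold for randomized procedures. In proving them we maximize $\theta$ instead of minimizing it, which amounts to changing the sign of $Y$.

We use four standard facts (Vershynin, 2018, Chapters 4, 5, 7 and 8).
\begin{description}
\item[(F1)] (Talagrand's majorizing measure theorem.) There are sets $T_j\subset T$ with $|T_0|=1$, $|T_j|\le2^{2^j}$ and $\sup_t\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)\lesssim w(T)$.
\item[(F2)] (Gaussian concentration and Talagrand's comparison inequality.) If each $F_t$ is odd and $F_t-F_s$ is $\lambda|t-s|$-Lipschitz, then $\E\sup_{s,t\in T}|F_t(g)-F_s(g)|\lesssim\lambda w(T)$.
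\item[(F3)] (Sudakov--Fernique.) If $|D(t)-D(s)|\ge\lambda|t-s|$ on $T$, then $w(D(T))\ge\lambda w(T)$.
\item[(F4)] An $n\times d$ matrix with independent isotropic $L$-sub-Gaussian rows has expected operator norm at most $C(\sqrt n+\sqrt d)$.
\end{description}

The norm $K_N$ is the classical $K$-functional between $L_1$ and $L_2$. We record the properties we need.

\begin{lemma}[The norm $K_N$]\label{lem:K}
The norm $K_N(A)$ is nondecreasing in $|A|$, equals $\|A\|_1$ for $N\le1$, and satisfies
$$
K_N\le K_{N/\lambda}\le\sqrt\lambda\,K_N\quad(\lambda\ge1),\qquad
\epsilon_N\|A\|_1\le K_N(A)\le\epsilon_N\|A\|_2 .
$$
If $A>0$, the supremum is attained at $h=\phi(A)$, where $\phi$ is nondecreasing, takes values in $[0,1]$, and depends only on $N$ and the law of $A$. For integer $N$, the mean $\bar A$ of $N$ independent copies satisfies $\E|\bar A-\E A|\le2K_N(A)$.
\end{lemma}

\begin{proof}
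The first sentence follows by changing the sign and scale of $h$, and by Cauchy--Schwarz. If $P(A\ne0)\le1/N$, put $h=\sign A$ and $A_2=0$. Otherwise choose $\lambda>0$ so that $h=\sign(A)\min(1,\lambda|A|)$ has $\E h^2=1/N$, and put $A_2=h/\lambda$. In both cases $A_1=A-A_2$ satisfies
$$
\E[Ah]=\|A_1\|_1+N^{-1/2}\|A_2\|_2 .
$$
The right side bounds $\E[Ah']$ for every feasible $h'$, so $h$ is optimal. Finally, $\E|\bar A-\E A|\le2\|A_1\|_1+N^{-1/2}\|A_2\|_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
For the upper bound, apply Lemma~\ref{lem:K} to the sample mean of $(r_\delta-1)Y$. For the lower bound, let $h$ attain $\omega_\delta(n)$. By \eqref{eq:kl} and Pinsker's inequality, $\mathrm{TV}(P_h^n,P_0^n)\le2^{-1/2}$. The two effects differ by $\omega_\delta(n)$, so the two risks sum to at least $(1-2^{-1/2})\omega_\delta(n)$.
\end{proof}

\begin{lemma}[Regularity of the weights]\label{lem:r}
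Assume \textnormal{(A1)}.
\begin{enumerate}
\item[\textnormal{(a)}] For $|s|,|t|\le\rho_0$, we have $\|r_t-r_s\|_4\lesssim|t-s|$ and $(t-s)^\top\E[(r_t-r_s)\xi]\gtrsim|t-s|^2$.
\item[\textnormal{(b)}] For every $t$, $\|r_t-1\|_1\gtrsim\min(1,|t|)$. For a unit vector $u$, $K_N(r_{\rho u})$ is nondecreasing in $\rho\ge0$.
\item[\textnormal{(c)}] If $\rho\ge1$, $|s|,|t|\le\rho$ and $|t-s|\le1/\rho$, then $K_N(r_s-r_t)\lesssim\rho|t-s|K_N(r_t)$ for every $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Lambda$ is convex and $0\le\Lambda(t)\le L^2|t|^2/2$. Hence, for $|t|\le\rho$,
\begin{equation}\label{eq:mom}
|\nabla\Lambda(t)|\le2L^2\rho,\qquad \|r_t\|_p\le e^{pL^2\rho^2/2},\qquad \|1/r_t\|_p\le e^{(p+1)L^2\rho^2/2}.
\end{equation}

(a) For a unit vector $v$, let $V=v^\top\{\xi-\nabla\Lambda(t)\}$. The derivative of $r_t$ in direction $v$ is $r_tV$, which is bounded in $L_4$ by \eqref{eq:mom} and H\"older's inequality. The derivative of $v^\top\E[r_t\xi]$ in that direction is $\E[r_tV^2]$. It is bounded below because
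$$
1\le(\E V^2)^2\le\E[r_tV^2]\,\E[V^2/r_t]\lesssim\E[r_tV^2].
$$
Integrating along the segment from $s$ to $t$ gives both claims.

(b) For $|t|\le1$, part (a) with $s=0$ gives $|t|\lesssim\|r_t-1\|_2\le\|r_t-1\|_4\lesssim|t|$. Now use $\|A\|_1\ge\|A\|_2^3/\|A\|_4^2$. Next, let $h$ be bounded and, given $X$, nondecreasing in $u^\top\xi$. Then $\E[r_{\rho u}h]$ is nondecreasing in $\rho$, since its derivative is the expected tilted conditional covariance of $h$ and $u^\top\xi$. Taking $h=\one\{r_u>1\}$ gives $\|r_{\rho u}-1\|_1\ge\|r_u-1\|_1$ for $\rho\ge1$. Taking the optimizer of Lemma~\ref{lem:K} gives the last claim.

(c) Let $v=(s-t)/|s-t|$ and $U=|v^\top\xi|$. By \eqref{eq:mom}, $|\log(r_s/r_t)|\le|t-s|(U+2L^2\rho)$. Since $|e^x-1|\le|x|e^{|x|}$,
$$
|r_s-r_t|\lesssim\rho|t-s|\,(r_t+A),\qquad A=r_te^{2U}\one\{U>6L^2\rho\}.
$$
H\"older's inequality gives
$$
\|A\|_2\le\|r_t\|_4\|e^{2U}\|_8P(U>6L^2\rho)^{1/8}\lesssim e^{2L^2\rho^2-9L^2\rho^2/4}\le1 .
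$$
Therefore $K_N(A)\lesssim\epsilon_N\le K_N(r_t)$.
\end{proof}

Since $K_N(1)=\epsilon_N$, the two lemmas give, for every $N>0$,
\begin{equation}\label{eq:omega}
\omega_t(N)\le2K_N(r_t),\qquad
\omega_t(N)\asymp|t|\epsilon_N\ \ (|t|\le\rho_0),\qquad
\omega_t(N)\asymp K_N(r_t)\ge\epsilon_N\ \ (|t|\ge1).
\end{equation}

\section{Upper Bounds}\label{app:upper}

We prove Theorem~\ref{thm:nuis}. The upper bounds in Theorems~\ref{thm:width} and~\ref{thm:all} are the case $b_t=1$, $\widehat m_t=0$, in which $B=1$ and $\Delta=0$. Write $\rho=\rho(\D)$.

\begin{proof}[Proof of Theorem~\ref{thm:nuis}]
\textit{Bias and increments.}
We have $\widehat\varphi_t=(b_tr_t-1)(Y-\widehat m_t)$ and $\widehat\varphi_0=0$. Conditioning on $X$ gives
$$
\E\widehat\varphi_t-\theta(t)=\E[(b_t-1)(m_t-\widehat m_t)],
$$
which is at most $\Delta$ in absolute value. By (A3),
\begin{equation}\label{eq:inc}
|\widehat\varphi_t|\lesssim r_t+1,\qquad
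|\widehat\varphi_t-\widehat\varphi_s|\lesssim|r_t-r_s|+(1+\rho)|t-s|(r_t+1).
\end{equation}

\step{Control of the medians.}
Let $N_j=n/2^j$. Blocks at level $j$ have size at least $N_j/16$. By Lemma~\ref{lem:K} and Markov's inequality, a block average of $A$ errs by more than $yK_{N_j}(A)$ with probability at most $4/y$. The median can do so only if at least half of the $2^{j+3}$ blocks do, which has probability at most $(16/y)^{4\cdot2^j}$.

There are at most $2^{2^{j+1}}$ distinct increments $A_{j,t}=\widehat\varphi_{\pi_jt}-\widehat\varphi_{\pi_{j-1}t}$ at level $j$. Let $U$ be the largest ratio $|\MoM_j(A_{j,t})-\E A_{j,t}|/K_{N_j}(A_{j,t})$, with $0/0=0$. For $y\ge50$,
$$
P(U>y)\le\sum_{j\ge0}(16\sqrt2/y)^{4\cdot2^j}\lesssim y^{-4},
$$
so $\E U^2\lesssim1$. When $J\ge j_0$, telescoping gives
\begin{equation}\label{eq:chain}
|\widehat\theta(t)-\theta(t)|\le U\sum_{j=j_0}^JK_{N_j}(A_{j,t})+\|r_t-r_{\pi_Jt}\|_1+\Delta
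\qquad\text{for all }t\in T.
\end{equation}

\step{Bounded tilts.}
Let $\rho\le\rho_0$. Take $j_0=0$ and the grids of (F1), with $T_0=\{t_0\}$. By \eqref{eq:inc} and Lemma~\ref{lem:r}(a),
$$
K_{N_j}(A_{j,t})\lesssim2^{j/2}n^{-1/2}|\pi_jt-\pi_{j-1}t| .
$$
The levels $j\ge1$ therefore sum to at most $Cw(T)/\sqrt n$, and level zero contributes at most $C|t_0|/\sqrt n$. Also $\|r_t-r_{\pi_Jt}\|_1\lesssim2^{-J/2}w(T)\lesssim w(T)/\sqrt n$. Since $|t_0|+w(T)\lesssim\E\sup_T|t^\top g|$, the estimation bound follows.

The regret is at most the difference of $\widehat\theta-\theta$ at two points. The level-zero error is common to both points and cancels, which leaves $C(U+1)w(T)/\sqrt n+2\Delta$. If $n<8$, the zero estimator has error at most $C\rho$ and regret at most $C\operatorname{diam}T\lesssim w(T)$, which suffices.

\step{Tilts of any size.}
If $\rho\le1$, use the preceding estimator when $q\le n$ and the zero estimator otherwise. The error is at most $C\rho\min(1,\sqrt{q/n})+\Delta$, and \eqref{eq:omega} gives the claim.

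Now let $\rho\ge1$ and $\Omega=\sup_TK_N(r_t)$. By \eqref{eq:omega}, applied at a point with $|t|=\rho$,
$$
\epsilon_N\le\Omega\le\sup_T\omega_t(N)+\epsilon_N\lesssim\sup_T\omega_t(N).
$$
Let $j_0$ be the least integer with $2^{j_0}\ge q\log_2(12\rho^2)$, so that $N_{j_0}\asymp N$. If $J<j_0$, then $N\lesssim1$ and the zero estimator has error at most $2\lesssim\Omega$.

Otherwise $N\ge1$. Let $T_{j_0+i}$ be a maximal $2^{-i}/(4\rho)$-separated subset of $T$. By comparing volumes, it has at most $(12\rho^22^i)^q\le2^{2^{j_0+i}}$ points. For $j=j_0+i$ with $i\ge1$, we have $|\pi_jt-\pi_{j-1}t|\le2^{-i}/\rho$. Hence \eqref{eq:inc} and Lemma~\ref{lem:r}(c) give
$$
K_{N_j}(A_{j,t})\lesssim2^{i/2}K_N(A_{j,t})\lesssim2^{-i/2}\Omega .
$$
For $i=0$ the same bound follows from the first part of \eqref{eq:inc}. Lemma~\ref{lem:r}(c) for $K_1$ gives $\|r_t-r_{\pi_Jt}\|_1\lesssim2^{j_0-J}\lesssim1/N\le\Omega$. Substituting in \eqref{eq:chain} completes the proof.
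\end{proof}

The matrix $\Sigma$ is used only to choose the grids and the maps $\pi_j$. It suffices to know it within a constant factor in the positive definite order. Distances then change by constant factors, which are absorbed by refining the grids and raising $j_0$ by a constant in the last step.

\section{Lower Bound for Arbitrary Sets}\label{app:width}

We use a probit model with a Gaussian prior. Revealing its latent outcomes, as in Albert and Chib (1993), makes the posterior Gaussian. The main point is to bound the nonlinear remainder by the width of $T$, without paying for its dimension.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:width}]
It suffices to show $\mathcal R_n\gtrsim w(T)/\sqrt n$. Indeed, $\theta(0)=0$ gives $2\mathcal E_n(\D)\ge\mathcal R_n(\D\cup\{0\})$, and $2w(T\cup\{0\})\ge\E\sup_T|t^\top g|$.

\step{The prior.}
Let $\Pi$ be the projection onto the span of $T$, whose dimension is $d\le n$. Let $g$ be standard Gaussian on that span. Put $\tau=a/\sqrt n$, with $a>0$ to be chosen. Generate
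$$
Y_i^*=\tau g^\top\xi_i+\varepsilon_i,\qquad Y_i=\sign Y_i^*,
$$
with independent standard normal $\varepsilon_i$. With $\Psi=2\Phi-1$, the effect is
$$
\theta_g(t)=\E[(r_t-1)\Psi(\tau g^\top\xi)\mid g].
$$
It is odd in $g$. By Lemma~\ref{lem:r}(a), $\theta_g(t)-\theta_g(s)$ is $C\tau|t-s|$-Lipschitz in $g$.

\step{The value of the best tilt.}
Let $D(t)=\Pi\,\E[r_t\xi]$. Lemma~\ref{lem:r}(a) gives $|D(t)-D(s)|\gtrsim|t-s|$ on $T$, so $w(D(T))\gtrsim w(T)$ by (F3). Write
$$
\theta_g(t)=\Psi'(0)\tau g^\top D(t)+R_t(g).
$$
The derivative of $R_t-R_s$ at $g$ in a unit direction $v$ is
$$
\tau\,\E\big[(r_t-r_s)\{\Psi'(\tau g^\top\xi)-\Psi'(0)\}v^\top\xi\mid g\big].
$$
Since $|\Psi''|\le1$, its absolute value is at most $C\tau^2|g||t-s|$. On the ball $\mathcal B=\{|g|\le2\sqrt n\}$ this is at most $Ca\tau|t-s|$. The metric projection onto $\mathcal B$ is odd and $1$-Lipschitz. Composing with it and applying (F2) gives
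$$
\E\big[\one_{\mathcal B}\sup_{s,t}|R_t(g)-R_s(g)|\big]\le Ca\tau w(T).
$$

Fix $t_0\in T$. The length and direction of $g$ are independent, $\E|g|\ge\sqrt{2d/\pi}$, and $\E[|g|\one_{\mathcal B^c}]\le d/(2\sqrt n)\le\sqrt d/2$. By homogeneity,
$$
\E\big[\one_{\mathcal B}\max_tg^\top\{D(t)-D(t_0)\}\big]\ge w(D(T))/3 .
$$
The variable $\max_t\theta_g(t)-\theta_g(t_0)$ is nonnegative and $\E\theta_g(t_0)=0$. Restricting it to $\mathcal B$ therefore yields
\begin{equation}\label{eq:best}
\E\max_t\theta_g(t)\ge(c_0-Ca)\tau w(T),
\end{equation}
where $c_0>0$ depends only on $L$ and $\rho_0$.

\step{The value of a selected tilt.}
Condition on all $(X_i,W_i)$ and put $H=\tau^2\sum_i\Pi\xi_i\xi_i^\top\Pi$. Then $g=\bar g+g'$, where $\bar g\sim\mathcal N(0,H(I+H)^{-1})$ is the posterior mean given the $Y_i^*$, and $g'$ is a centered Gaussian vector independent of the $Y_i^*$. The posterior mean of $\theta_g(t)$ is thus
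$$
F_t(\bar g)=\E_{g'}\theta_{\bar g+g'}(t).
$$
Each $F_t$ is odd, and $F_t-F_s$ is $C\tau|t-s|$-Lipschitz. Moreover $\bar g$ is distributed as the image of a standard Gaussian vector under a linear map of norm at most $\|H\|^{1/2}$. By (F2) and (F4), every selection rule satisfies
$$
\E\theta_g(\widehat t\,)\le\E\max_tF_t(\bar g)\le C\tau w(T)\,\E\|H\|^{1/2}\le Ca\tau w(T).
$$
Subtract this from \eqref{eq:best} and take $a$ to be a small constant. The Bayes regret is then at least a constant times $w(T)/\sqrt n$.
\end{proof}

\paragraph{Transfer to the model classes of Huang et al.}
Take a class satisfying their conditions (C1)--(C5), and a member $P_*$ with conditional outcome mean $\mu_*$ and variance $\sigma_*^2$. Those conditions require bounded outcomes, a variance bounded away from zero, and closure under small bounded density perturbations. Hence, for some $\varepsilon>0$ and every $|h|\le1$, the class contains the law with density $1+\varepsilon h(Y-\mu_*)/\sigma_*^2$ relative to $P_*$. Its effect is $\theta_{P_*}+\varepsilon\theta_{P_h}$.

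An observation from this law can be generated from $(X,W,Y')\sim P_h$ without knowing $h$, by drawing $Y$ from $\{1+\varepsilon Y'(y-\mu_*)/\sigma_*^2\}\,dP_*(y\mid X,W)$. Our lower bounds on $\mathcal E_n$, multiplied by $\varepsilon$, therefore hold over their class. Their bounds on $W$ and $\delta$ imply (A1) and a bound on $\|\delta\|_\Sigma$. Jensen's inequality now gives their Theorem~1.

\section{Lower Bounds for Shifts of Any Size}\label{app:all}

Assume (A1), (A2) and $q\ge2$. The direction $\Theta=\xi/|\xi|$ is uniform on the unit sphere and independent of $S=(X,|\xi|)$. With $\kappa=\rho|\xi|$, every unit vector $u$ satisfies
$$
r_{\rho u}=e^{\kappa u^\top\Theta}/\nu(X),\qquad \nu(X)=\E[\cosh(\rho\xi_1)\mid X]\ge\cosh(\rho/L).
$$
The inequality is Jensen's, applied to the convex function $y\mapsto\cosh(\rho\sqrt y)$.

Throughout, $\eta$ is the first coordinate of an independent uniform unit vector in $\mathbb R^{q-1}$. Comparing even moments with those of a Gaussian gives
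\begin{equation}\label{eq:mgf}
\E e^{y\Theta_1}\le e^{y^2/(2q)},\qquad \E e^{y\eta}\le e^{y^2/\{2(q-1)\}}.
\end{equation}

\subsection{Localizing the Least Favorable Regression}

The regression attaining $K_N(r_{\rho u})$ may also have a large effect under tilts far from $\rho u$. We restrict it to a cap that keeps half of the tilted mass and suppresses all those other effects.

\begin{lemma}[Cap inequality]\label{lem:cap}
Fix $\kappa>0$, and let $s_0\in(0,1)$ solve $(q-1)s_0=\kappa(1-s_0^2)$.
\begin{enumerate}
\item[\textnormal{(a)}] Under the law on the sphere with density proportional to $e^{\kappa u^\top\Theta}$, the cap $\{u^\top\Theta\ge s_0\}$ has probability at least $1/2$.
\item[\textnormal{(b)}] Let $v$ be uniform among the unit vectors with $u^\top v=\gamma$. For every $\Theta$ in the cap,
$$
\E_ve^{\kappa v^\top\Theta}\le e^{\kappa u^\top\Theta}\exp\{-\kappa s_0(1-\gamma)^2/2\}.
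$$
\item[\textnormal{(c)}] $\kappa s_0\ge\frac12\min(\kappa,\kappa^2/q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable $s=u^\top\Theta$ has density proportional to $e^{\kappa s}(1-s^2)^{(q-3)/2}$. Substitute $s=(s_0+y)/(1+s_0y)$ with $y\in(-1,1)$, so that the cap is $\{y\ge0\}$. With $x=s_0y$, the density of $y$ is proportional to
$$
(1-y^2)^{(q-3)/2}\exp\Big[(q-1)\Big\{\frac{x}{1+x}-\log(1+x)\Big\}\Big].
$$
For $x\ge0$, the expression in braces exceeds its value at $-x$ by $2x/(1-x^2)-2\operatorname{artanh}x\ge0$.

(b) The variable $v^\top\Theta$ is distributed as $\gamma s+\sqrt{(1-\gamma^2)(1-s^2)}\,\eta$. By \eqref{eq:mgf} and $s\ge s_0$,
\begin{align*}
\log\E_ve^{\kappa v^\top\Theta}-\kappa s
&\le-\kappa s(1-\gamma)+\frac{\kappa^2(1-\gamma^2)(1-s^2)}{2(q-1)}\\
&\le-\kappa s_0(1-\gamma)+\frac{\kappa s_0(1-\gamma^2)}2
=-\frac{\kappa s_0(1-\gamma)^2}2 .
\end{align*}

(c) Either $s_0\ge1/2$, or the defining equation gives $s_0\ge3\kappa/(4q)$.
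\end{proof}

\begin{lemma}[Localized regressions]\label{lem:loc}
There is $\rho_1=\rho_1(L)$ such that the following holds for $\rho\ge\rho_1$ and $N'>0$. Put $\beta=\rho^{-1/16}$ and $\Omega=K_{N'}(r_{\rho u})$, which does not depend on $u$. There are functions $h_u=h(S,u^\top\Theta)\in[0,1]$ with $\E h_u^2\le1/N'$ such that $F(u^\top v)=\E[r_{\rho v}h_u]$ satisfies
$$
F(1)\ge\Omega/4,\qquad 0\le F(\gamma)\le F(1)/4\quad\text{for }\gamma\le1-\beta .
$$
Moreover, $h_u$ vanishes unless $\kappa\ge\rho^{1/4}\sqrt q$ and $u^\top\Theta\ge s_0(\kappa)$.
\end{lemma}

\begin{proof}
Let $h_u^*=\phi(r_{\rho u})$ attain $\Omega$, as in Lemma~\ref{lem:K}. Put
$$
G=\{\kappa\ge\rho^{1/4}\sqrt q\},\qquad h_u=h_u^*\,\one_G\,\one\{u^\top\Theta\ge s_0(\kappa)\}.
$$
Orthogonal invariance shows that $\E[r_{\rho v}h_u]$ depends only on $u^\top v$.

On $G^c$, \eqref{eq:mgf} gives $\E[r_{\rho u}^2\mid S]\le e^{2\sqrt\rho}/\cosh^2(\rho/L)$, which is at most $1/4$ for large $\rho$. By Cauchy--Schwarz,
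$$
\E[r_{\rho u}h_u^*\one_{G^c}]\le\epsilon_{N'}/2\le\Omega/2 .
$$
Given $S$, both $h_u^*$ and the indicator of the cap are nondecreasing in $u^\top\Theta$. They are therefore nonnegatively correlated under the tilted law. Lemma~\ref{lem:cap}(a) now gives $F(1)\ge\frac12\E[r_{\rho u}h_u^*\one_G]\ge\Omega/4$.

On $G$, Lemma~\ref{lem:cap}(c) gives $\kappa s_0\ge\rho^{1/4}/2$. Averaging over $v$ and applying Lemma~\ref{lem:cap}(b) yields
$$
F(\gamma)\le F(1)\exp\{-\rho^{1/4}(1-\gamma)^2/4\}.
$$
For $\gamma\le1-\beta$ the exponential is at most $\exp(-\rho^{1/8}/4)$, which is below $1/4$ for large $\rho$.
\end{proof}

Below, $a\in(0,1/1024]$ is a small absolute constant, and $\rho_1$ is increased as needed. For $\rho\ge\rho_1$ we apply Lemma~\ref{lem:loc} with
$$
N'=\frac{n}{aq\log\rho}.
$$
Then $\Omega\asymp\omega_\rho(N)$ by Lemma~\ref{lem:K} and \eqref{eq:omega}. We also write $\alpha=\arccos(1-\beta)$.

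\subsection{Regret and Uniform Estimation}

\begin{proof}[Proof of Theorem~\ref{thm:all}\textnormal{(b)} for $\mathcal R_n$ and $\mathcal E_n$]
By part (a) and $\mathcal R_n\le2\mathcal E_n$, only the lower bound on $\mathcal R_n$ remains.

\step{The case $\rho\le\rho_1$.}
The minimax regret is nonincreasing in the sample size. Theorem~\ref{thm:width} at sample size $\max(n,q)$ gives $\mathcal R_n\gtrsim\rho\min(1,\sqrt{q/n})$. By \eqref{eq:omega}, this is of order $\omega_\rho(N)$.

\step{The case $\rho\ge\rho_1$.}
Draw $u$ uniformly and sample from $P_{h_u}$. A rule choosing $\rho\widehat v$ has regret at least $3F(1)/4$ unless $u^\top\widehat v>1-\beta$.

Let $p$ be the uniform measure of a cap of angular radius $\alpha$. The substitution $\sin x=\sin\alpha\sin y$ gives
$$
\int_0^\alpha\sin^{q-2}x\,dx\le\sin^{q-1}\alpha\int_0^{\pi/2}\sin^{q-2}y\,dy .
$$
Hence $p\le(2\beta)^{(q-1)/2}\le\rho^{-q/128}$ for large $\rho$. If the data came from $P_0$ independently of $u$, the event $\{u^\top\widehat v>1-\beta\}$ would have probability $p$. Fano's inequality and \eqref{eq:kl} therefore give
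$$
P(u^\top\widehat v>1-\beta)\le\frac{aq\log\rho+\log2}{\log(1/p)}\le\frac12
$$
for large $\rho$. The Bayes regret is at least $3\Omega/32$.
\end{proof}

\subsection{The Optimal Value}

We use the second moment method (Ingster and Suslina, 2003) with a spherical prior, as is done for spiked tensors by Perry et al.\ (2020). Let $Q_j$ be the Gegenbauer polynomial of degree $j$ for the sphere in $\mathbb R^q$, normalized by $Q_j(1)=1$. The following facts are standard (Atkinson and Han, 2012, Chapter 2). The $Q_j(u^\top\Theta)$ form an orthogonal basis for functions of $u^\top\Theta$, and $Q_j$ has the parity of $j$. Further,
\begin{gather*}
\E[Q_i(u^\top\Theta)Q_j(v^\top\Theta)]=\one\{i=j\}\,\E[Q_j(\Theta_1)^2]\,Q_j(u^\top v),\\
\E_vQ_j(v^\top\Theta)=Q_j(\gamma)Q_j(u^\top\Theta),\qquad
Q_j(s)=\E\big(s+\mathrm i\sqrt{1-s^2}\,\eta\big)^j,
\end{gather*}
where $\E_v$ is the average in Lemma~\ref{lem:cap}(b). In particular,
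\begin{equation}\label{eq:geg}
|Q_j(s)|\le\E_\eta\zeta^j\le1,\qquad \zeta=\{s^2+(1-s^2)\eta^2\}^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}\textnormal{(b)} for $\mathcal V_n$]
\textit{Reduction to a second moment.}
We construct functions $|f_u|\le1$ with
\begin{equation}\label{eq:goal}
\E[(r_{\rho u}-1)f_u]\gtrsim\omega_\rho(N),\qquad \E_{u,v}\exp(n\E[f_uf_v])\le2,
\end{equation}
where $u$ and $v$ are independent and uniform. The mixture of the laws $P_{f_u}^n$ then has chi-squared divergence $\E_{u,v}(1+\E[f_uf_v])^n-1\le1$ from $P_0^n$. Its total variation distance from $P_0^n$ is thus at most $1/2$. The maximum of $\theta$ is zero under $P_0$ and at least a constant times $\omega_\rho(N)$ under every $P_{f_u}$. Le Cam's inequality then gives the lower bound.

For $q\ge3$, the second condition in \eqref{eq:goal} follows from
\begin{equation}\label{eq:suff}
n\E[f_uf_v]\le\frac q{12}\,\E_\eta\{-\log(1-\zeta^2)\},\qquad s=u^\top v .
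\end{equation}
Indeed, $\zeta^2$ has the law of $\Theta_1^2+\Theta_2^2$, so $-\frac{q-2}2\log(1-\zeta^2)$ is standard exponential. Since $q/12\le(q-2)/4$, Jensen's inequality bounds the second moment by $2$.

\step{The case $\rho\ge\rho_1$.}
Let $k_u=h_u+h_{-u}$. The two terms have disjoint supports, so $0\le k_u\le1$ and $\E k_u^2\le2/N'$. Define
$$
f_u=k_u-\E_vk_v,
$$
where $v$ is uniform subject to $u^\top v=1-\beta$. Then $|f_u|\le1$ and $\E f_u=0$. By Lemma~\ref{lem:loc},
$$
\E[r_{\rho u}f_u]=F(1)+F(-1)-F(1-\beta)-F(\beta-1)\ge F(1)/2\ge\Omega/8 .
$$

The subtraction also suppresses the components of low degree. Expanding the even function $k_u$ conditionally on $S$ gives numbers $c_j\ge0$ with $n\sum_jc_j\le2aq\log\rho$ and
$$
\E[f_uf_v]=\sum_{j\ge2\text{ even}}c_j\{1-Q_j(1-\beta)\}^2Q_j(u^\top v).
$$
Markov's inequality for polynomials gives $|1-Q_j(1-\beta)|\le\min(2,j^2\beta)$. Let $\ell_j=\sum_{i=1}^{j/2}1/i$. We claim that
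$$
\{1-Q_j(1-\beta)\}^2\log\rho\le512\,\ell_j .
$$
If $j\le\rho^{1/64}$, the left side is at most $\beta\log\rho\le16$. Otherwise it is at most $256\log j\le512\,\ell_j$. Now $\ell_j\zeta^j\le\sum_{i\ge1}\zeta^{2i}/i=-\log(1-\zeta^2)$. Together with \eqref{eq:geg}, this proves \eqref{eq:suff} once $1024a\le1/12$.

For $q=2$ we argue directly. Where $h_u\ne0$ we have $1-s_0\le1/\kappa\le\beta$. Hence $f_u$ vanishes unless $\Theta$ is within angle $2\alpha$ of $\pm u$. It follows that $\E[f_uf_v]=0$ outside an event of $(u,v)$-probability at most $8\alpha/\pi\le6\sqrt\beta$. In all cases $n\E[f_uf_v]\le8n/N'=16a\log\rho$. The second moment is therefore at most $1+6\rho^{16a-1/32}\le2$ for large $\rho$.

\step{The case $1\le\rho\le\rho_1$.}
Let $M$ be the median of $\Theta_1^2$, and put
$$
\epsilon^2=\min(1,aq/n),\qquad f_u=\epsilon\sign\{(u^\top\Theta)^2-M\}.
$$
By \eqref{eq:omega}, $\epsilon\asymp\omega_\rho(N)$. The function $f_u$ is even and centered, so \eqref{eq:geg} gives $n\E[f_uf_v]\le aq\,\E_\eta\zeta^2$. This implies \eqref{eq:suff} for $q\ge3$. For $q=2$ it bounds the second moment by $e^{2a}\le2$.

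The function $y\mapsto\cosh(\kappa\sqrt y)$ has derivative at least $\kappa^2/2$. Also $\E\kappa^2=\rho^2q$ and $\nu(X)\lesssim1$. Therefore
$$
\E[(r_{\rho u}-1)f_u]=\E\Big[\frac{\cosh(\kappa u^\top\Theta)-\cosh(\kappa\sqrt M)}{\nu(X)}\,f_u\Big]\gtrsim\epsilon\,\E|V|,
\qquad V=q(\Theta_1^2-M).
$$
Here $\E V^2\ge\Var(q\Theta_1^2)=2(q-1)/(q+2)\ge1/2$ and $\|V\|_4\le105^{1/4}+2$. Thus $\E|V|\ge\|V\|_2^3/\|V\|_4^2\gtrsim1$, which proves \eqref{eq:goal}.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
Both laws satisfy (A1) and (A2) with $L=1$. For the ball this follows from \eqref{eq:mgf} in dimension $q+2$, since $\xi$ is a projection of a uniform point on the sphere of radius $\sqrt{q+2}$ in $\mathbb R^{q+2}$. By Theorem~\ref{thm:all} and \eqref{eq:omega}, it suffices to evaluate $K_N(r)$ for the tilt $t=(\rho,0,\dots,0)$.

(a) We use the splitting of Holmstedt (1970). Put $r'=r\one\{\xi_1\le z\}$ and $\ell=e^{\rho z-\rho^2/2}$. Then
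$$
K_N(r)\le\E[r\one\{\xi_1>z\}]+N^{-1/2}\|r'\|_2=\bar\Phi(z-\rho)+\{e^{\rho^2}\Phi(z-2\rho)/N\}^{1/2}.
$$
The function $h=\one\{\xi_1>z\}$ attains the first term. If $N^{-1/2}\ell\le\|r'\|_2$, then $h=N^{-1/2}r'/\|r'\|_2$ is feasible and attains the second. Otherwise the second term is below $\ell/N$, and hence below the first. So the bound is sharp within a factor of two.

For $z\ge0$, the square of the second term is at most $\ell\,\bar\Phi(z)\le e^{-(z-\rho)^2/2}$. Also $K_N(r)\ge\epsilon_N$. Thus $K_N(r)\to0$ if and only if $N\to\infty$ and $z-\rho\to\infty$. Since $z=\sqrt{2\log N}+o(1)$ as $N\to\infty$, this gives
\begin{equation}\label{eq:thr}
K_N(r)\to0\iff\sqrt{2\log_+N}-\rho\to\infty
\end{equation}
for any sequences $N>0$ and $\rho\ge1$. If $\sqrt{2\log_+(n/q)}\ge\rho$, then $\sqrt{2\log_+(n/q)}-\sqrt{2\log_+N}$ lies between $0$ and $2\log\log(e+\rho)/\rho$, which is bounded. So $N$ may be replaced by $n/q$ in \eqref{eq:thr}.

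(b) With $R=\sqrt{q+2}$, the density of $\xi_1$ is proportional to $(R^2-x^2)^{(q-1)/2}$. With constants depending on $q$, it follows that $\E e^{\rho\xi_1}\asymp e^{\rho R}\rho^{-(q+1)/2}$ for $\rho\ge1$. Hence $\|r\|_\infty\asymp\|r\|_2^2\asymp\rho^{(q+1)/2}$. We always have $K_N(r)\le\min(1,N^{-1/2}\|r\|_2)$. The choice $h=r\min(N^{-1/2}/\|r\|_2,\,1/\|r\|_\infty)$ gives a matching lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gel}]
We have $\rho(\mathcal M_c)=\rho$ and $\max_{\mathcal M_c}\delta^\top\Gamma=c|\Sigma^{-1}\Gamma|$. The expected norm of this Gaussian vector is of order $\sqrt{\operatorname{tr}\Sigma^{-1}}$, so Theorem~\ref{thm:width} gives (a).

By \eqref{eq:omega} and Lemma~\ref{lem:r}(b), $\sup_{\mathcal M_c}\omega_\delta(N)\lesssim\omega_\rho(N)$. Proposition~\ref{prop:one} and Theorem~\ref{thm:all}(a) therefore give
$$
\omega_\rho(n)\lesssim\mathcal E_n(\mathcal M_c)\lesssim\omega_\rho(N).
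$$
For fixed $q$, applying \eqref{eq:thr} and the comparison that follows it to the two sides gives (c).

For (b), let $\Pi$ project onto the eigenspace of $\lambda_{\min}(\Sigma)$. The set $\Sigma^{1/2}\mathcal M_c$ contains the sphere of radius $\rho$ in that eigenspace. Apply Theorem~\ref{thm:all}(b) with exposure $\Pi\xi$ and covariates $(X,\xi-\Pi\xi)$. The function $\omega_\rho$ does not depend on the dimension for Gaussian exposures. Since the eigenspace has dimension at least $q/2$, the resulting lower bound is of order $\omega_\rho(N)$.
\end{proof}

\end{document}
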